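# One-Sided Inference for FROC-type Curves and Related Summary Indices without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

**Summary.** Inference for the alternative free-response receiver operating characteristic (AFROC) curve is often based on the initial-detection-and-candidate-analysis (IDCA) model, in which false positive marks form a Poisson process. We ask which confidence statements survive when the marks on a subject are positively dependent. Our dependence assumption is one correlation inequality, which covers random effect and Poisson cluster models. We prove that the IDCA model is least favorable for lower limits, up to about $K^{1/3}$ marks in a study with $K$ negative subjects, without any moment condition. As a result, the lower confidence limit for the area under the curve stays uniformly asymptotically valid with its Poisson variance uncorrected. Lower limits and bands for the curve stay valid after an asymptotically negligible adjustment. In contrast, no distribution-free upper limit that is valid under random effects can improve on the empirical method to first order, even when the IDCA model is true. We construct an interval that attains the optimal precision at both ends.

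**Key words:** Confidence interval; FROC; Positive dependence; Random effects; Summary indices.

## 1. Introduction

In a free-response study, a reader or a device marks suspicious locations on each image and gives each mark a score. The AFROC curve (Chakraborty and Winter, 1990) plots the lesion localization fraction (LLF) against the false positive fraction (FPF). Accuracy is reported through the curve, its area (AUC), or the LLF at a fixed FPF. A claim that a device meets a performance goal rests on a lower confidence limit for one of these indices.

There are two main approaches to inference. The empirical method uses only the highest score on each negative subject. The model-based method pools all false positive (FP) marks under the IDCA model of Edwards et al. (2002). Popescu (2011) gave a nonparametric pooled estimator, and Sun, Liu and Zhou (2025) derived parametric confidence intervals, which in their simulations are 3–6% shorter than the empirical ones. Independence of the marks is hard to justify (Bandos et al., 2009). Sun et al. support it by a simulation with mild random effects and leave the theory open.

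Some related comparisons are known. Błaszczyszyn and Yogeshwaran (2014) showed that Cox and associated processes have larger void probabilities than the Poisson process with the same mean. This gives the sign of the bias of the pooled estimator. It does not give coverage, because dependence also inflates the variance while the bias can be arbitrarily small. Misra, Singh and Harner (2003) showed that a mixed Poisson count is stochastically larger than the Poisson count with the same probability of zero, which covers random effects at one threshold. Liggett and Steif (2006) proved exact domination results of this kind for lattice systems under a stronger, conditional form of positive dependence. The AUC involves all thresholds at once, and exact domination already fails in the simulation model of Sun et al. (Section 4).

In this article, we show that under positive dependence the bias pays for the extra variance. First, we prove a finite-sample comparison with the IDCA model that depends on neither the number of thresholds nor the moments of the number of marks. Second, we deduce the validity of lower limits for the AUC, including that of Sun et al., and for the curve. Finally, we show that all of the precision gained from the Poisson assumption can be kept for the lower limit, and none of it for the upper limit.

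Section 2 gives the notations and assumptions, and Section 3 states the results. Section 4 applies them to two examples, and Section 5 is a discussion. The proofs are in the Appendices.

## 2. Notations and Model Assumptions

### 2.1 Notations

There are $K_1$ positive subjects and $K$ negative subjects. Positive subject $i$ has $t_i$ lesions, and $T=\sum_i t_i$. Lesion $s$ on this subject has score $Y_{is}$, with $Y_{is}=-\infty$ if it is missed. Let $p=P(Y_{is}>-\infty)$.

Negative subject $j$ has $m_j<\infty$ marks with scores $X_{j1},\dots,X_{jm_j}$. For $y\in[-\infty,\infty)$, let $N_j(y)$ be the number of these scores above $y$, and let $S(y)=\sum_jN_j(y)$. We drop $j$ for a generic subject. Put
$$V(y)=P\{N(y)=0\}=1-FPF(y),\qquad \Lambda=-\log V,\qquad M(y)=EN(y)\le\infty .$$
With $LLF(y)=P(Y_{is}>y)$, the curve is $AFROC(q)=LLF(FPF^{-1}(q))$.

Let $\omega(-\infty)=1/2$, and $\omega(y)=1$ otherwise. Define
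$$H(dy)=\omega(y)P(Y_{is}\in dy),\qquad \hat H=T^{-1}\sum_{i,s}\omega(Y_{is})\delta_{Y_{is}} .$$
The AUC, including the usual straight-line extension to $(1,1)$, is $A=\int V\,dH$.

### 2.2 Model Assumptions

For $f:\mathbb R\to[0,1]$, write $\mathcal G(f)=E\prod_{r=1}^m\{1-f(X_r)\}$.

**A1:** Subjects are independent, and negative subjects are identically distributed. $FPF$ is continuous and $\Lambda(-\infty)\le\lambda_0$.

**A2:** The $t_i$ are fixed and at most $t_0$. The $Y_{is}$ have a common marginal law and may be arbitrarily dependent within a subject.

**A3:** $\mathcal G(2f)\ge\mathcal G(f)^2$ for every Borel $f:\mathbb R\to[0,1/2]$.

Assumption A3 is a split-half condition. Color the marks independently, making a mark with score $x$ red with probability $f(x)$, blue with probability $f(x)$, and otherwise uncolored. A3 says that having a red mark and having a blue mark are nonnegatively correlated.

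**Proposition 1.** *(a) Poisson processes satisfy A3 with equality.*

*(b) A3 is preserved by mixing, by independent superposition, and by replacing each mark with an independent finite cluster whose law may depend on its score.*

*(c) Suppose the scores on a subject are distinct and take no fixed value with positive probability. If the events of having no mark in two disjoint Borel sets are always nonnegatively correlated, as for an associated process, then A3 holds.*

The proof is in Appendix A. In particular, A3 covers every *random effect model*, by which we mean that the marks are Poisson given an arbitrary subject effect.

For $k=1,2,4,\dots$, put $V^{(k)}(y)=\{E(1-1/k)^{N(y)}\}^k$. By A3 and monotone convergence,
$$V=V^{(1)}\ge V^{(2)}\ge V^{(4)}\ge\cdots\downarrow e^{-M}.\tag{1}$$
Hence $A^*:=\int e^{-M}dH\le A$.

Given a law $P$, let $P^0$ be the law in which the marks on each negative subject are replaced by a Poisson process with mean function $\Lambda$. Write $N^0$ and $S^0$ for its counts. Thus $P^0$ has IDCA false positives and **the same AFROC curve** as $P$. The letter $C$ denotes constants that depend only on $\lambda_0$ and, in asymptotic statements, on $t_0$ and $\lim T/K$.

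## 3. Main Results

The pooled and the empirical estimators are $\hat A_e=\int\hat V_e\,d\hat H$ for $e=0,1$, where
$$\hat V_0(y)=e^{-S(y)/K},\qquad \hat V_1(y)=K^{-1}\sum_j1\{N_j(y)=0\}.$$
The estimator $\hat A_0$ is that of Popescu (2011). It is also the AUC formula of Sun et al. with empirical score distributions plugged in. At a fixed law it converges to $A^*$.

Let $\kappa_0(u,v)=-uv\log\max(u,v)$ and $\kappa_1(u,v)=\min(u,v)-uv$. Define $s_e^2=\sigma_e^2+\tau^2$, where
$$\sigma_e^2=\iint\kappa_e\{V(x),V(y)\}H(dx)H(dy),\qquad 
\tau^2=\frac K{T^2}\sum_iE\Big[\sum_s\{\omega(Y_{is})V(Y_{is})-A\}\Big]^2 .$$
We have $\sigma_1\ge\sigma_0$, strictly if $\sigma_0>0$. Obtain $\hat s_e$ by substituting $\hat V_e,\hat H,\hat A_e$ and dropping the expectation. For $0<\alpha<1/2$ and $z=\Phi^{-1}(1-\alpha)$, put
$$L_e=\hat A_e-z\hat s_e/\sqrt K,\qquad U_e=\hat A_e+z\hat s_e/\sqrt K .$$
The limit $L_0$ uses the Poisson variance for the FP marks. It can be computed without knowing which negative subject each mark came from.

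A sequence of studies with $K\to\infty$ is *admissible* if A1–A3 hold with fixed $\lambda_0$ and $t_0$, $T/K\to c\in(0,\infty)$, and $\liminf s_0>0$. The laws may change with $K$, so validity along all admissible sequences is uniform validity.

### 3.1 Comparison with the IDCA Model

Let $\phi$ be a $C^3$ function of $d$ variables, with subscripts denoting partial derivatives. Call it *$h$-smooth* if, everywhere and for each $a$,
$$\sum_b|\phi_b|\le1,\qquad\sum_b|\phi_{ab}|\le|\phi_a|/h,\qquad\sum_{b,l}|\phi_{abl}|\le|\phi_a|/h^2 .$$
"Decreasing" means nonincreasing in every coordinate, and a scalar added to a vector is added to every coordinate.

**Theorem 1.** *Assume A1 and A3. Fix any $d$ thresholds, and let $S$ and $S^0$ be the vectors of pooled counts at them. There is $C=C(\lambda_0)$ such that the following hold for all $K$, all $d$, all $h\ge C$ and every decreasing $h$-smooth $\phi$ on $[0,\infty)^d$.*

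*(a) If $\phi$ is bounded, then $E\phi(S+CK/h^2)\le E\phi(S^0)$.*

*(b) For all $v\in\mathbb R$ and $u>0$,*
$$P\{\phi(S)>v+2hu+CK/h^2\}\le P\{\phi(S^0)>v\}+2e^{-u}.$$

The proof is in Appendix B. It uses Lindeberg's replacement method (see Chatterjee, 2006), but the moments of the two laws do not match. The main step is to show that, after truncation, the excess in the first moment controls every discrepancy in the second and third moments.

With $h$ of order $K^{1/3}$, the slack in (b) is negligible beside the sampling error $K^{1/2}$. For random effect models it can be made logarithmic.

**Proposition 2.** *Under A1 and a random effect model, $S$ and $S^0$ can be coupled so that, for all $x>0$,*
$$P\big[\sup_y\{S^0(y)-S(y)\}\ge x\big]\le4(K\lambda_0+1)2^{-x}.$$

The proof is in Appendix A.

### 3.2 The Lower Confidence Limit for the AUC

**Theorem 2.** *(a) Along every admissible sequence, $\limsup P(L_0>A)\le\alpha$. The probability tends to $\alpha$ if the FP marks are Poisson.*

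*(b) Suppose also that $\sup_KEm^5<\infty$, that $M=\lambda(1-F)$, and that detected lesions have score distribution $G$. Here $\lambda>0$, $p\in(0,1)$, $F$ and $G$ are fixed, and $F$ and $G$ are both normal or both beta. Then the maximum likelihood lower limit of Sun et al. has asymptotic error probability at most $\alpha$. If lesions are dependent, the lesion part of its variance is replaced by the subject-level sandwich estimate. The FP part is unchanged.*

In (b), the standard error is normalized by the number of negative subjects, as in Theorem 1 of Sun et al. Part (a) allows even $Em=\infty$. The proof is in Appendix C.

### 3.3 The Lower Confidence Limit for the LLF at a Fixed FPF, and Lower Bands

Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the pooled FP scores. Set $X_{(r)}=+\infty$ for $r\le0$, and $X_{(r)}=-\infty$ beyond the last mark. For a finite set $Q$ of FPF values, consider rules of the form
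$$L^{\Delta}(q)=\min_{1\le b\le n}\ell_{qb}\big(X_{(r_{qb}-\Delta)}\big),\qquad q\in Q .$$
The integer ranks $r_{qb}$ and the nonincreasing functions $\ell_{qb}$, with $\ell_{qb}(+\infty)=0$, may depend on the positive subjects in any measurable way. The unadjusted rule has $\Delta=0$.

The basic example chooses a rank somewhat below $-K\log(1-q)$ and reports a lower bound for the LLF at that score. The minimum allows several divisions of the margin of error between the two samples. A single $q$ gives a pointwise limit, and a grid gives a simultaneous band.

**Theorem 3.** *Assume A1–A3 and $K\ge2$, and let $\Delta=\lceil CK^{1/3}\log(Kn|Q|)\rceil$. Every such rule satisfies*
$$P\{L^\Delta(q)>AFROC(q)\text{ for some }q\in Q\}\le P^0\{L^0(q)>AFROC(q)\text{ for some }q\in Q\}+2/K .$$
*For random effect models, $\Delta=\lceil\log_2\{2K(K\lambda_0+1)\}\rceil$ suffices.*

The proof is in Appendix D. A guarantee for such a rule under Poisson false positives therefore carries over to all of A3, with no smoothness condition on the curve. If $n|Q|$ is polynomial in $K$, the adjustment changes $r_{qb}/K$ by $O(K^{-2/3}\log K)$.

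### 3.4 The Optimal Confidence Interval for the AUC

We next ask how precise a valid limit can be when the IDCA model happens to be true. An *IDCA law* has Poisson FP marks, independent lesions and unrestricted score distributions.

**Theorem 4.** *Fix an IDCA law $P$ satisfying A1 and A2 with $\sigma_0>0$. Let $T/K\to c\in(0,\infty)$ and $x>0$.*

*(a) If a lower limit $L$ has asymptotic error probability at most $\alpha$ along every admissible sequence of IDCA laws, then*
$$\limsup P(L>A-x/\sqrt K)\le\Phi(x/s_0-z).$$

*(b) If an upper limit $U$ has asymptotic error probability at most $\alpha$ along every admissible sequence of random effect models, then*
$$\limsup P(U<A+x/\sqrt K)\le\Phi(x/s_1-z).$$

*The limits $L_0$ and $U_1$ attain these bounds and are valid along every admissible sequence.*

The proof is in Appendix E. Since $s_0<s_1$, dropping independence costs the lower limit nothing and costs the upper limit the entire gain. One-sided bounds over tangent cones are studied in general by Rieder (2014), and gains from a known direction of bias in regression by Ketz and McCloskey (2021).

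When $A^*<A$, the limit $L_0$ is valid but inconsistent. A pretest in the style of Andrews and Soares (2010) removes this defect. Choose powers of two $k\to\infty$ and numbers $\gamma_K\to0$ with $k=o(\gamma_K\sqrt K)$. Put
$$\hat B=\hat A_1-\int\Big\{K^{-1}\sum_j(1-1/k)^{N_j(y)}\Big\}^k\hat H(dy).$$
Let $L^*=L_0$ if $\hat B\le\gamma_K$, and $L^*=L_1$ otherwise.

**Theorem 5.** *Along every admissible sequence, each end of $[L^*,U_1]$ has asymptotic error probability at most $\alpha$. With probability tending to one, the interval equals $[L_0,U_1]$ if the FP marks are Poisson, and equals $[L_1,U_1]$ at every fixed law with $A^*<A$.*

The proof is in Appendix E.

## 4. Application

We first consider the simulation design of Sun et al. Each negative subject has a Poisson($\lambda$) number of marks. Their scores are $N(1+b,1)$ given a subject effect $b\sim N(0,0.3^2)$. The marginal score distributions are normal, so the maximum likelihood estimator converges to $A^*$. Strict Jensen's inequality gives $V(y)>e^{-M(y)}$ at every finite $y$, so $A^*<A$.

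The coverage of their two-sided interval therefore tends to zero as the sample grows, and the failure is at the upper end. For $\lambda=1.5$ and $p=0.8$, a second-order approximation puts the bias near $0.003$. This is small beside their interval length of $0.086$ at $K=200$, which is consistent with the good coverage they report.

This design also shows that Proposition 2 needs some slack. Suppose a coupling gave $S\ge S^0$ at all thresholds. The two totals have the same law, as do the two highest scores, so both would agree almost surely. Conditioning on a single pooled mark would then give $M=\Lambda$, a contradiction.

We next show that A3 cannot be replaced by overdispersion together with the right sign of bias. Change the Poisson($\lambda$) probabilities of $m=1,2,3$ by $\epsilon,-2\epsilon,\epsilon$, for small $\epsilon>0$. Let the FP scores be independent and uniform on $(1,2)$, and let detected lesions score in $(0,1)$.

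The count in a subset of $(1,2)$ of length $u$ has mean $\lambda u$, variance $\lambda u+2\epsilon u^2$ and void probability $e^{-\lambda u}+\epsilon u^2(1-u)$. The last two are at least their Poisson values. Yet $A^*=A$, and $\sqrt K(\hat A_0-A)$ has asymptotic variance $s_0^2+2\epsilon A^2$, while $\hat s_0^2-s_0^2\to0$ in probability. Hence $L_0$ undercovers.

## 5. Discussion

We have shown that the Poisson assumption on FP marks is safe for lower confidence statements under a broad form of positive dependence. These are the statements needed to show that a device meets a performance goal. The protection does not extend to upper limits. Nor does it extend to dependence between lesions, which inflates the variance without any compensating bias. This is why $\tau^2$ is estimated by subject.

There are several limitations. Assumption A3 can fail when marks inhibit one another, for example if a device reports at most one mark per subject. The constant in Theorem 1 is large, and we do not know whether the exponent $1/3$ is optimal. The gain in precision is modest when FP marks are rare. We have not run simulations, and the tuning of the pretest at clinical sample sizes remains to be studied.

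## References

Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* **78**, 119–157.

Bandos, A. I., Rockette, H. E., Song, T. and Gur, D. (2009). Area under the free-response ROC curve (FROC) and a related summary index. *Biometrics* **65**, 247–256.

Błaszczyszyn, B. and Yogeshwaran, D. (2014). On comparison of clustering properties of point processes. *Advances in Applied Probability* **46**, 1–20.

Chakraborty, D. P. and Winter, L. H. (1990). Free-response methodology: alternate analysis and a new observer-performance experiment. *Radiology* **174**, 873–881.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* **34**, 2061–2076.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* **41**, 2786–2819.

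Edwards, D. C., Kupinski, M. A., Metz, C. E. and Nishikawa, R. M. (2002). Maximum likelihood fitting of FROC curves under an initial-detection-and-candidate-analysis model. *Medical Physics* **29**, 2861–2870.

Ketz, P. and McCloskey, A. (2021). Short and simple confidence intervals when the directions of some effects are known. arXiv:2109.08222.

Liggett, T. M. and Steif, J. E. (2006). Stochastic domination: the contact process, Ising models and FKG measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **42**, 223–243.

Misra, N., Singh, H. and Harner, E. J. (2003). Stochastic comparisons of Poisson and binomial random variables with their mixtures. *Statistics & Probability Letters* **65**, 279–290.

Popescu, L. M. (2011). Nonparametric signal detectability evaluation using an exponential transformation of the FROC curve. *Medical Physics* **38**, 5690–5702.

Rieder, H. (2014). One-sided confidence about functionals over tangent cones. arXiv:1412.1701.

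Sun, J., Liu, K. and Zhou, X.-H. (2025). A unified inference method for FROC-type curves and related summary indices. arXiv:2512.20922.

## Supporting Information

### Appendix A. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (a) A Poisson process with intensity measure $\nu$ has $\mathcal G(f)=\exp(-\int f\,d\nu)$.

(b) Mixing preserves A3 by Jensen's inequality, and independent superposition multiplies the functionals. Clustering gives the functional $f\mapsto\mathcal G(f^*)$, where $f^*(x)$ is the probability that the cluster of $x$ contains a red mark. The union bound gives $(2f)^*\le2f^*$. Hence
$$\mathcal G((2f)^*)\ge\mathcal G((2f)^*/2)^2\ge\mathcal G(f^*)^2 .$$

(c) Give each dyadic interval of length $2^{-n}$ an independent uniform label. Let $u(x)$ be the label of the interval containing $x$. The sets $R=\{u<f\}$ and $B=\{u>1-f\}$ are disjoint, so the void probabilities satisfy $v(R\cup B)\ge v(R)v(B)$. The right side is the probability that one subject avoids $R$ and an independent subject avoids $B$. Almost surely, all marks of the two subjects lie in distinct intervals for large $n$. Averaging over the labels and letting $n\to\infty$ gives $\mathcal G(2f)\ge\mathcal G(f)^2$. ∎

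*Proof of Proposition 2.* Let $\Gamma(y)$ be the mean of $S(y)$ given all the subject effects. Then $Ee^{-\Gamma(y)}=P\{S(y)=0\}=e^{-K\Lambda(y)}$. With an independent unit-rate Poisson process $\Pi$, take $S=\Pi(\Gamma)$ and $S^0=\Pi(K\Lambda)$.

Choose $y_l$ with $K\Lambda(y_l)=l$ for integers $0\le l\le K\Lambda(-\infty)$, taking $y_0=+\infty$. For any $y$, the largest $l$ with $y\le y_l$ satisfies $K\Lambda(y)\le l+1$. Therefore
$$S^0(y)-S(y)\le D_l:=\Pi(l+1)-\Pi(\min\{\Gamma(y_l),l+1\}).$$
Now $E2^{D_l}=Ee^{\{l+1-\Gamma(y_l)\}_+}\le1+e<4$. Apply Markov's inequality and sum over $l$. ∎

### Appendix B. Proof of Theorem 1

**Lemma 1.** *Let $k\ge4$ be a power of two, $\varepsilon=1/k$ and $C_0=1+\lambda_0^3/3$. Put*
$$Z(y)=\min\{N(y),2k\},\qquad W(y)=Z(y)+C_0\varepsilon^2,\qquad\beta(y)=EW(y)-\Lambda(y).$$
*Then $\beta(y)\ge\varepsilon^2$, $EW(y)^3\le Ck^2\beta(y)$, and*
$$|EW(x)W(y)-EN^0(x)N^0(y)|\le Ck\{\beta(x)+\beta(y)\}.$$

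*Proof. Step 1: one threshold.* Color $n$ marks, using probability $\varepsilon$ for each color. The probabilities that red appears and that both colors appear are
$$\pi(n)=1-(1-\varepsilon)^n,\qquad\chi(n)=1-2(1-\varepsilon)^n+(1-2\varepsilon)^n .$$
Let $w(n)=k\{\pi(n)+\chi(n)/2\}\le3k/2$. Then $w(0)=0$ and $w(n+1)-w(n)=1-\chi(n)$. For $n\le2k$,
$$\chi(n)\ge n(n-1)\varepsilon^2(1-2\varepsilon)^{n-2}\ge2^{-8}\varepsilon^2n(n-1).$$
Sum this bound when $N\le2k$, and use $2k-w(N)\ge k/2$ otherwise. In both cases,
$$Z\ge w(N)+\varepsilon^2Z(Z-1)(Z-2)/768 .$$

By A3, $D:=E\chi(N)-\{E\pi(N)\}^2\ge0$. By (1), $E\pi(N)\ge1-e^{-\varepsilon\Lambda}$. Differentiation shows that $(1-e^{-t})+(1-e^{-t})^2/2\ge t-t^3/3$ for $t\ge0$. Hence $Ew(N)\ge\Lambda-\varepsilon^2\lambda_0^3/3+kD/2$, and
$$\beta\ge\varepsilon^2+kD/2+\varepsilon^2E\{Z(Z-1)(Z-2)\}/768 .$$
Since $n^3\le8+5n(n-1)(n-2)$ for integers $n\ge0$, we obtain
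$$\beta\ge\varepsilon^2,\qquad0\le k^2D\le2k\beta,\qquad EZ^3\le Ck^2\beta.\tag{2}$$
The first two claims follow.

*Step 2: two thresholds.* Let $x\ge y$, and use subscripts 1 and 2 for $x$ and $y$, so that $Z_1\le Z_2$. For $\theta\in\{-1,0,1\}$, put
$$f=\varepsilon\{\theta1_{(x,\infty)}+1_{(y,\infty)}\},$$
which takes values in $[0,1/2]$. With products over the marks of one subject, the Bonferroni inequalities give
$$1-\prod(1-f)=\varepsilon(\theta Z_1+Z_2)+O(\varepsilon^2Z_2^2),$$
$$1-2\prod(1-f)+\prod(1-2f)=\varepsilon^2\{(\theta Z_1+Z_2)^2-(\theta^2+2\theta)Z_1-Z_2\}+O(\varepsilon^3Z_2^3)$$
on $\{N(y)\le2k\}$, with absolute constants. Both formulas also hold on $\{N(y)>2k\}$, where all terms are bounded and $\varepsilon Z_2=2$.

Subtract the squared mean of the first line from the mean of the second. Use $Z_2\le2k$, $EZ_2\,EZ_2^2\le EZ_2^3$ and (2). With $c_{ab}=\operatorname{Cov}(Z_a,Z_b)-E\min(Z_a,Z_b)$, this gives
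$$0\le k^2\{\mathcal G(2f)-\mathcal G(f)^2\}=\theta^2c_{11}+2\theta c_{12}+c_{22}+O(k\beta_2).$$
For $\theta=0$, the middle expression is $k^2D$, so $|c_{22}|\le Ck\beta_2$ by (2). The same argument at $x$ gives $|c_{11}|\le Ck\beta_1$. Taking $\theta=\pm1$ then gives $|c_{12}|\le Ck(\beta_1+\beta_2)$.

Finally,
$$EZ_1Z_2=c_{12}+EZ_1+EZ_1EZ_2,\qquad EN^0(x)N^0(y)=\Lambda_1+\Lambda_1\Lambda_2 .$$
We have $|EZ_a-\Lambda_a|\le C_0\beta_a$ and $EZ_a\le2k$. Replacing $Z$ by $W$ changes the product moment by at most $Ck\varepsilon^2\le Ck\beta_2$. This proves the last claim. ∎

*Proof of Theorem 1(a).* Smoothness and Gronwall's inequality give $|\phi_a(x+v)|\le e^{\|v\|_\infty/h}|\phi_a(x)|$. For $v\ge0$, we have $v_av_bv_l\le(v_a^3+v_b^3+v_l^3)/3$. So the remainder in the second-order Taylor expansion of $\phi(x+v)$ is at most
$$h^{-2}e^{\|v\|_\infty/h}\sum_a|\phi_a(x)|v_a^3$$
in absolute value.

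Let $k\le h$ be as in Lemma 1, and put $J=\sum_a|\phi_a(x)|\beta_a$. Expand $E\phi(x+W)-E\phi(x+N^0)$.

- The first-order terms contribute exactly $-J$.
- The second-order terms contribute at most $C(k/h)J$, by Lemma 1.
- The remainder for $W$ is at most $C(k/h)^2J$, by Lemma 1 and $W\le Ck$.
- The remainder for $N^0$ has the same bound. Indeed, $N^0(-\infty)$ is Poisson with mean at most $\lambda_0$, and $1\le k^2\beta_a$.

The difference is therefore nonpositive whenever $h\ge C_1k$, for some $C_1=C_1(\lambda_0)\ge1$. For $h\ge8C_1$, choose the power of two $k$ in $(h/(2C_1),h/C_1]$. Since $Z\le N$ and $\phi$ is decreasing,
$$E\phi(x+N+4C_0C_1^2/h^2)\le E\phi(x+W)\le E\phi(x+N^0)\quad\text{for all }x\ge0 .$$
Replace the $K$ independent subjects one at a time, conditioning on the others. ∎

We need a composition rule. *If $F$ is increasing and $3h$-smooth, and $\psi^1,\dots,\psi^n$ are decreasing and $3h$-smooth, then $\phi=F(\psi^1,\dots,\psi^n)$ is decreasing and $h$-smooth.* Indeed, $|\phi_a|=\sum_iF_i|\psi^i_a|$. The chain rule gives two terms for $\phi_{ab}$ and five for $\phi_{abl}$. Summed in absolute value over $b$, or over $b$ and $l$, each is at most $|\phi_a|/(3h)$ or $|\phi_a|/(3h)^2$, respectively.

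*Proof of Theorem 1(b).* Let $\varsigma(t)=1/(1+e^{-t})$. Since $|\varsigma''|,|\varsigma'''|\le\varsigma'\le1$, the function $h\,\varsigma\{(\phi-v)/h-u\}$ is bounded, decreasing and $h/3$-smooth. Apply (a) to it, and let $\delta=CK/h^2$ be the resulting shift. Since $\phi(S+\delta)\ge\phi(S)-\delta$,
$$P\{\phi(S)>v+2hu+\delta\}-e^{-u}\le E\varsigma\Big\{\frac{\phi(S+\delta)-v}h-u\Big\}\le E\varsigma\Big\{\frac{\phi(S^0)-v}h-u\Big\}\le P\{\phi(S^0)>v\}+e^{-u}.\ ∎$$

### Appendix C. Proof of Theorem 2

**Lemma 2.** *Along every admissible sequence, for $e=0,1$,*
$$|\hat s_e^2-s_e^2|\le C\int|\hat V_e-V|\,d\hat H+o_p(1).\tag{3}$$
*Moreover, $\hat s_1-s_1\to0$ in probability and $\sqrt K(\hat A_1-A)/s_1\to N(0,1)$ in law. The same holds for $e=0$ if the FP marks are Poisson.*

*Proof.* Both kernels $\kappa_e$ are Lipschitz on $[0,1]^2$. So replacing $(\hat V_e,\hat A_e)$ by $(V,A)$ changes $\hat s_e^2$ by at most the right side of (3). What remains consists of averages of bounded terms, over subjects and over pairs of lesions. It estimates $s_e^2$ with bias and variance $O(1/T)$. This proves (3).

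Write $\hat V_e-V=\bar\xi+R$, where $\bar\xi=K^{-1}\sum_j\xi_j$. For $e=1$, take $\xi_j=1\{N_j=0\}-V$ and $R=0$. For $e=0$ with Poisson marks, take $\xi_j=-V(N_j-\Lambda)$, so that $|R|\le(S/K-\Lambda)^2/2$. In both cases $E|\hat V_e-V|\le CK^{-1/2}$, so (3) gives consistency. Also,
$$\hat A_e-A=\int V\,d(\hat H-H)+\int\bar\xi\,dH+\int\bar\xi\,d(\hat H-H)+\int R\,d\hat H .$$
The last two terms have mean absolute value $O(1/K)$, by independence of the two samples. The first two are independent, with variances $\tau^2/K$ and $\sigma_e^2/K$. The contributions of individual subjects have bounded third moments, so Lyapunov's theorem applies. ∎

**Lemma 3.** *For $K\ge4$ and every power of two $k\le\sqrt K$, we have $E\{\hat V_0(y)-V^{(k)}(y)\}_+\le CK^{-1/2}$.*

*Proof.* By (1), it suffices to take the largest such $k$. Let $\rho=-\log(1-1/k)$, so that $1\le k\rho\le k/(k-1)$. Then $E\hat V_0^{K\rho}=E(1-1/k)^S=v^{K\rho}$, where
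$$v=(V^{(k)})^{1/(k\rho)}\le(V^{(k)})^{1-1/k}\le V^{(k)}+1/k .$$
Since $v\le1$, Markov's inequality gives $P(\hat V_0>v+t)\le(1+t)^{-K/k}$. Integrating over $t>0$ bounds the expectation by $1/k+k/(K-k)$. ∎

*Proof of Theorem 2(a).* The event $L_0>A$ implies $\hat A_0>A$. On the latter event,
$$\int|\hat V_0-V|\,d\hat H\le2\int(\hat V_0-V)_+\,d\hat H+\int V\,d(\hat H-H).$$
The right side is $o_p(1)$, by Lemma 3 with $k=1$. Hence (3) gives, for every $\eta>0$,
$$P(L_0>A)\le P\{\sqrt K(\hat A_0-A)>zs_0-\eta\}+o(1).$$

Condition on the positive subjects and take the $Y_{is}$ as thresholds. Then $K\hat A_0=\phi(S)$, where
$$\phi(x)=\frac KT\sum_{i,s}\omega(Y_{is})e^{-x_{is}/K}$$
is decreasing and $h$-smooth for every $h\le K$. Apply Theorem 1(b) with $h=K^{1/3}$ and $u=\log K$. It bounds the last probability by
$$P^0\{\sqrt K(\hat A_0-A)>zs_0-2\eta\}+o(1).$$
The values of $A$ and $s_0$ are the same under $P$ and $P^0$. Apply Lemma 2 and let $\eta\downarrow0$. Lemma 2 also gives equality in the Poisson case. ∎

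*Proof of Theorem 2(b).* Both families are exponential families whose sufficient statistics have all moments. The estimator is a smooth function of their sample totals and of the counts. Let $\nu=\lambda F$. By the delta method, the estimator equals $A^*$, plus a centered lesion term, plus
$$K^{-1}\sum_j\Big\{\sum_rg(X_{jr})-\int g\,d\nu\Big\}+o_p(K^{-1/2}).$$
Here $g$ is a fixed, nonzero linear combination of 1 and the sufficient statistics. The required moment bounds hold uniformly, because for any function $g$,
$$E\Big\{\sum_r|g(X_r)|\Big\}^3\le E\sum_rm^2|g(X_r)|^3\le(Em^5)^{1/2}\Big(\int g^6d\nu\Big)^{1/2}.\tag{4}$$
The FP part of the estimated variance tends to its Poisson value $\int g^2d\nu$. The lesion part is consistent by the law of large numbers.

Pass to a subsequence on which $A-A^*\ge0$ converges. If the limit is positive, the error probability tends to zero.

Otherwise $\int(V-e^{-M})\,dH\to0$. The function $V$ is monotone, $M$ is continuous, and $H$ charges $-\infty$ and every interval of scores. Hence $\Lambda\to M$ pointwise. In Lemma 1, we have $\beta\le M-\Lambda+C_0/k^2$, and replacing $W$ by $N$ changes product moments by $O(1/k)$, since $Em^3$ is bounded. Letting $K\to\infty$ and then $k\to\infty$ gives
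$$EN(x)N(y)\to M(x)M(y)+\min\{M(x),M(y)\}.$$
So the second moment measure of the marks converges weakly to that of the Poisson process with intensity $\nu$. Inequality (4) applied to $g^2$ gives uniform integrability. Hence $\operatorname{Var}\sum_rg(X_r)\to\int g^2d\nu$.

By Lyapunov's theorem, the lower limit exceeds $A^*$ with probability tending to $\alpha$. Since $A\ge A^*$, the claim follows. ∎

### Appendix D. Proof of Theorem 3

Condition on the positive subjects. Each set $\{y:\ell_{qb}(y)>AFROC(q)\}$ is an initial segment of $[-\infty,\infty)$. Discard any $q$ for which one of these sets is empty, since it cannot produce an error. By taking increasing limits, we may assume that each remaining set is $[-\infty,y_{qb}]$.

We have $X_{(r)}\le y$ exactly when $S(y)<r$. So the error event for $L^\Delta$ is $\{\psi(S)>\Delta\}$, where $\psi(x)=\max_q\min_b(r_{qb}-x_{qb})$.

We use the smooth maximum $F(x)=\eta\log\sum_ae^{x_a/\eta}$, as in Chernozhukov, Chetverikov and Kato (2013). Direct differentiation gives
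$$\sum_aF_a=1,\qquad\sum_b|F_{ab}|\le2F_a/\eta,\qquad\sum_{b,l}|F_{abl}|\le6F_a/\eta^2 .$$
Thus the smooth maximum and the smooth minimum $-F(-x)$ are $\eta/3$-smooth. Take $\eta=9h$, and let $\phi$ be $\psi$ with both operations smoothed. By the composition rule, $\phi$ is decreasing and $h$-smooth. Also,
$$-9h\log n\le\phi-\psi\le9h\log|Q| .$$
Apply Theorem 1(b) with $h=CK^{1/3}$, $u=\log K$ and $v=9h\log|Q|$. It gives $P\{\psi(S)>\Delta\}\le P\{\psi(S^0)>0\}+2/K$ for the stated $\Delta$. Now average over the positive subjects.

For random effect models, use $\psi(S)\le\psi(S^0)+\sup_y\{S^0(y)-S(y)\}$ and Proposition 2. ∎

### Appendix E. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* We construct laws $P_\epsilon$ with $\epsilon=\eta/\sqrt K$. In both parts, keep the lesions independent and give each the density $1+\epsilon(\omega V-A)/c$ relative to its law under $P$. Since $\tau^2\to\operatorname{Var}\{\omega(Y)V(Y)\}/c$, this changes $\int V\,dH$ by $\epsilon\{\tau^2+o(1)\}$.

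For (a), take $\eta<0$. Multiply the FP intensity $\nu$ by $1-\epsilon g$, where $g(x)=\int_{y<x}V(y)H(dy)$. This gives an IDCA law. By Fubini's theorem, $\int g^2d\nu=\sigma_0^2$, and the change in $\int V\,dH$ is $\epsilon\sigma_0^2+O(\epsilon^2)$.

For (b), take $\eta>0$. Let $\zeta=\int1\{N(y)=0\}H(dy)$, which has mean $A$ and variance $\sigma_1^2$. Give each negative subject the density $1+\epsilon(\zeta-A)$. This changes $\int V\,dH$ by $\epsilon\sigma_1^2$. The resulting law of the marks is
$$(1-\epsilon A)P+\epsilon\int P\{\,\cdot\mid N(y)=0\}\,V(y)H(dy).$$
A Poisson process conditioned to have no mark above $y$ is again Poisson. So for small $\epsilon>0$ this is a random effect model.

Let $e=0$ in (a) and $e=1$ in (b). Both sequences are admissible, and their AUC is $A+\epsilon\{s_e^2+o(1)\}$. All perturbations are bounded. A Taylor expansion and the central limit theorem show that the log likelihood ratio is asymptotically $N(-\eta^2s_e^2/2,\eta^2s_e^2)$ under $P$, where $s_e$ now denotes its limit.

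If $|\eta|>x/s_e^2$, then for large $K$ the event in the theorem is a coverage error under $P_\epsilon$. Its $P_\epsilon$-probability is therefore at most $\alpha+o(1)$. By the Neyman–Pearson lemma, its $P$-probability is at most $\Phi(|\eta|s_e-z)+o(1)$. Let $|\eta|\downarrow x/s_e^2$. Attainment and validity follow from Lemma 2 and Theorem 2(a). ∎

*Proof of Theorem 5.* Lemma 2 gives the validity of $L_1$ and $U_1$. Let $B=\int(V-V^{(k)})\,dH\ge0$. The map $t\mapsto t^k$ is $k$-Lipschitz on $[0,1]$, so $\hat B-B=O_p(k/\sqrt K)=o_p(\gamma_K)$.

Along a subsequence with $B\le\gamma_K/2$, we have $L^*=L_0$ with probability tending to one, and Theorem 2(a) applies.

Along a subsequence with $B>\gamma_K/2$, Lemma 3 gives $\hat A_0\le A-B+O_p(K^{-1/2})$. Since $\gamma_K\sqrt K\to\infty$, it follows that $P(L_0>A)\to0$. Therefore
$$P(L^*>A)\le P(L_1>A)+o(1)\le\alpha+o(1).$$

Finally, $B=0$ for Poisson marks, while $B\to A-A^*$ at a fixed law by (1). This proves the last two claims. ∎
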